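# A Classification of Two-Processor Task Assignment on Planar Task Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tao, Narahari and Zhao proved that assigning the modules of a program to two processors at minimum total cost is NP-hard, even on planar task graphs of maximum degree 3. We determine exactly which costs make the planar problem hard. Fix a finite set of cost tables with rational or infinite entries, each charging a group of modules according to their processors. An instance is a weighted sum of such tables, drawn in the plane with the arguments of each table in cyclic order. We prove that the problem is polynomial in two cases and NP-hard in all others. The first case is the known one, in which planarity is not needed. In the second, every table is invariant under swapping the processors and satisfies an exchange inequality. If the ordinary communication cost is one of the tables, the hard cases remain hard when each module takes part in at most three interactions. The main step is a polynomial-time algorithm for a matching problem with explicitly listed valuated delta-matroids. This settles the case left open in the work of Fulla and Živný on planar Boolean valued constraint problems.

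## 1 Introduction

A distributed program consists of modules, each of which must be placed on a processor. The classical model charges a placement in three ways.

- *Execution costs.* A module may run faster on one processor than on another.
- *Communication costs.* Two interacting modules pay for being separated.
- *Interference costs.* Two modules that need the same resource pay for being together.

A broadcast or a shared resource may involve more than two modules, and some placements may be forbidden. We therefore use the following model for two processors, named 0 and 1. A *table* of arity $r$ is a function $\gamma:\{0,1\}^r\to\mathbb Q\cup\{\infty\}$ with at least one finite value. Fix a finite set $\Gamma$ of tables. An *interaction* consists of a table $\gamma\in\Gamma$, a list $(v_1,\dots,v_r)$ of modules, not necessarily distinct, and a rational weight $w\ge0$ written in binary. We seek an assignment $\pi$ minimizing

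$$\mathrm{cost}(\pi)=\sum_{\text{interactions}} w\,\gamma(\pi(v_1),\dots,\pi(v_r)),$$

where $0\cdot\infty=\infty$. An instance is *planar* if it is given with a plane drawing of its module–interaction incidence graph in which the arguments of each interaction occur around it in cyclic order, in either direction. For arity at most two, this is planarity of the usual task graph. We write PTA($\Gamma$) for the problem on planar instances.

Stone [17] solved the two-processor problem with execution and uniform communication costs by network flows. Fernández-Baca [7] proved NP-hardness for three processors on planar bipartite graphs. Tao, Narahari and Zhao [18] proved it for two processors, both on planar graphs of degree 3 and on bipartite graphs. Barahona [1] had obtained a closely related result for planar spin glasses in a field. Planarity does sometimes help: interference costs alone give the maximum cut problem, which is polynomial on planar graphs [9].

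Later work asked which sets $\Gamma$ are hard. Cohen, Cooper, Jeavons and Krokhin [2] answered this without the planarity restriction. Fulla and Živný [8] showed that their hard cases stay hard in the plane, except possibly when all tables are *self-complementary*, that is, invariant under swapping the processors. They left that case open. For tables with entries in $\{0,\infty\}$, it was settled by a hardness theorem of Dvořák and Kupec [5] and an algorithm of Kazda, Kolmogorov and Rolínek [11]. Weighted algorithms are known for related problems, including linear matroid parity [10] and some general factor problems [16]. To our knowledge, none covers the tables needed here.

In the first part of this paper we classify PTA($\Gamma$) for every finite $\Gamma$. The result contains both hardness theorems of [18]. Its new hard cases follow from a short reduction to [5].

In the second part we give the algorithm for the new tractable cases, which is our main contribution. It shrinks blossoms, following Edmonds [6]. The idea of reading blossoms from a family of optimal solutions, each missing one vertex, comes from work on matchings and joins [3, 15]. We combine it with a symbolic perturbation whose coefficients modulo 2 identify a solution even after repeated shrinking. The algorithm of [11] is not used.

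Section 2 states the classification and reduces it to a matching problem. Section 3 develops the tools for that problem, and Section 4 solves it. Section 5 concludes.

## 2 Complexity Study

### 2.1 Problem reformulation

We write $\oplus$ for symmetric difference and identify sets with vectors over $\mathbb F_2$.

A self-complementary table depends only on which cyclically consecutive arguments differ. Its *derivative* is the function on subsets of $\{1,\dots,r\}$ given by

$$\partial\gamma(\{i: x_i\ne x_{i+1}\})=\gamma(x),\qquad x_{r+1}=x_1,$$

with value $\infty$ on sets of odd size.

Let $f$ be a function on the subsets of a finite set. Call $S$ *feasible* if $f(S)<\infty$. We call $f$ an *exchange function* if it has a feasible set and, for all feasible $U,V$ and every $i\in U\oplus V$, there is a *partner* $j\in(U\oplus V)\setminus\{i\}$ with

$$f(U\oplus\{i,j\})+f(V\oplus\{i,j\})\le f(U)+f(V).\tag{1}$$

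These are the valuated delta-matroids of Dress and Wenzel [4]. All their feasible sets have sizes of the same parity. A set family is an *even delta-matroid* exactly when its $\{0,\infty\}$-indicator is an exchange function [19].

Property (1) is preserved by adding a linear function, by substituting $S\oplus S_0$ for $S$, by fixing elements as in a feasible set, and by sums over disjoint ground sets. We also use two published facts.

**Fact A** (Murota [13]). A function with a feasible set is an exchange function if and only if, after adding any linear function, its minimizers form an even delta-matroid.

To *merge* a subset $A$ of the ground set, replace it by one new element. The image of $S$ is $S\setminus A$, together with the new element if $|S\cap A|$ is odd. Each image receives the least value of its preimages.

**Fact B** (Kobayashi, Murota and Tanaka [12]). Merging preserves exchange functions.

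Indeed, [12] proves closure under composition, $(x,z)\mapsto\min_y(f_1(x,y)+f_2(y,z))$. Merging is composition with the indicator of the even subsets.

Finally, call $\Gamma$ *globally easy* if one of the lists

$$\langle0\rangle,\ \langle1\rangle,\ \langle\min,\min\rangle,\ \langle\max,\max\rangle,\ \langle\min,\max\rangle,$$
$$\langle\mathrm{Mj},\mathrm{Mj},\mathrm{Mj}\rangle,\ \langle\mathrm{Mn},\mathrm{Mn},\mathrm{Mn}\rangle,\ \langle\mathrm{Mj},\mathrm{Mj},\mathrm{Mn}\rangle,$$

say $\langle\phi_1,\dots,\phi_k\rangle$, satisfies $\sum_i\gamma(\phi_i(x^1,\dots,x^k))\le\sum_i\gamma(x^i)$ for all $\gamma\in\Gamma$ and all $x^1,\dots,x^k$. The operations act coordinatewise. Mj is the majority of three bits, and Mn is their sum modulo 2. For globally easy $\Gamma$, the problem is polynomial on all instances [2].

### 2.2 Problem complexity

The *communication table* charges 1 if its two arguments differ and 0 otherwise.

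**Theorem 1** *Let $\Gamma$ be a finite set of tables. Then PTA($\Gamma$) is solvable in polynomial time if*

*(a) $\Gamma$ is globally easy, or*

*(b) every $\gamma\in\Gamma$ is self-complementary and $\partial\gamma$ is an exchange function.*

*Otherwise PTA($\Gamma$) is NP-hard. If, in addition, $\Gamma$ contains the communication table, it remains NP-hard when every module takes part in at most three interactions. When all arities are at most two, the task graph can then also be required to be bipartite.*

**Proof:** Case (a) is from [2], and case (b) is Theorem 2 below. Assume that neither holds.

Fulla and Živný [8] prove NP-hardness whenever $\Gamma$ is not globally easy and has a table that is not self-complementary. We may therefore assume that all tables are self-complementary.

A *relation* is a table with values in $\{0,\infty\}$. We use the following theorem of Dvořák and Kupec [5]. Suppose a finite set of self-complementary relations lies outside Schaefer's tractable cases [14], and the derivative of one of them is not an even delta-matroid. Then its planar satisfiability problem is NP-hard.

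Call a table *available* if it arises from $\Gamma$ by finitely many of these operations:

- take an instance drawn in a disc, with designated modules on its boundary in order, and minimize over the other modules;
- add a constant;
- replace a table by the relation consisting of its minimizers.

The planar problem for finitely many available tables reduces to PTA($\Gamma$). The first operation is simulated by substitution, and the third by a sufficiently large weight.

Suppose first that each table has only one finite value. The corresponding relations are available. They lie outside Schaefer's cases because (a) fails. One of their derivatives is not an even delta-matroid because (b) fails. Thus [5] applies.

Now suppose some table has two different finite values. Since the list $\langle0\rangle$ fails, there is an available nonempty relation containing no constant tuple. Choose one of least arity. Its arity is at least two. Its first two arguments differ in every tuple, since otherwise identifying them would give a smaller example. Minimizing over the other arguments gives the relation $x\ne y$. Two copies in series give $x=y$. By placing these relations between consecutive arguments, we can fix any coordinate of a derivative.

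Choose feasible sets $S,T$ of some derivative that have different values, with $|S\oplus T|$ least. Fix the coordinates on which they agree. Only $S$ and $T$ remain feasible, since a third set would give a closer pair with different values. Keep the two modules that define one coordinate of $S\oplus T$, and minimize over the rest. This gives a self-complementary binary table with two different finite values. Using disequality, weights and constants, we obtain every rational multiple of the communication table.

We can consequently add any rational linear function to a derivative. By Fact A and the failure of (b), some available relation has a derivative that is not an even delta-matroid. Rational coefficients suffice here because the tables are rational. The ternary not-all-equal relation is available too: it consists of the minimizers of a triangle of negated communication tables. It lies outside Schaefer's cases, so [5] again gives NP-hardness.

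For the degree bound, take any planar instance. Replace each module by one copy for each of its incidences. Join these copies in a path, in their order in the drawing, using communication interactions. Give each new interaction a weight exceeding the sum of the weighted ranges of finite values of all old interactions. If the old instance has a finite optimum, that optimum is unchanged. Otherwise the new optimum exceeds the sum of the weighted largest finite values, which reveals infeasibility. Each copy is in at most three interactions.

When all arities are at most two, the old binary interactions now form a matching. Two-color the copies so that this matching is properly colored, and subdivide each new edge whose ends have the same color. The resulting graph is bipartite. ∎

For example, let $\Gamma$ consist of the communication table, the interference table (1 if its arguments agree, 0 otherwise), and the execution table $\gamma(x)=x$. Then Theorem 1 gives both hardness theorems of [18].

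For identical processors, replace the execution table by a table on four modules. If it charges 1 unless all four share a processor, then (1) fails for $\emptyset$ and $\{1,2,3,4\}$, and the problem is NP-hard. If it charges 1 exactly when all four share a processor, then (1) holds, and the problem is polynomial.

### 2.3 A tractable subset of planar task assignment

We reduce case (b) to the following problem.

**Pairing Problem**

*Instance:* A finite set with two partitions, one into *blocks* and one into *pairs*. Each block $C$ has a rational exchange function $f_C$, given by a list of its feasible sets and their values.

*Question:* Which union of pairs $S$, if any, has the least finite value of $f(S)=\sum_C f_C(S\cap C)$?

Theorem 3 in Section 4 solves this problem in polynomial time.

**Theorem 2** *If every table of the finite set $\Gamma$ is self-complementary and has an exchange function as its derivative, then PTA($\Gamma$) is solvable in polynomial time.*

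**Proof:** We use planar duality as in [5]. We may assume that the instance is connected. Around each interaction, draw an edge between every two cyclically consecutive arguments. This gives a connected plane multigraph on the modules, in which each interaction occupies a face. An edge set is the set of edges cut by some assignment exactly when it meets every face boundary evenly.

Make each edge into a pair, with one element for each of its sides. Make each face into a block. The face of an interaction receives $w\,\partial\gamma$. Every other face receives the indicator of the even subsets. To keep the lists short, split each such parity block into a chain of parity blocks of size at most three, joined by new pairs. The resulting Pairing instance has the same optimum, and an optimal assignment is recovered from its cut. ∎

## 3 Design issues for the algorithm

### 3.1 Classes, defects and witnesses

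It is convenient to replace pairs by *classes*, from each of which one element is to be chosen. Let the ground set $H$ be partitioned into blocks and also into $p$ classes.

A *defect* of $S\subseteq H$ is a class that $S$ meets in an even number of elements. Let $D(S)$ be the family of defects. A *near-transversal missing $K$* has no element in $K$ and exactly one in every other class. Put

$$\operatorname{exc}(S)=\frac{|S|-p+1}{2}.$$

For a set with exactly one defect, this is a nonnegative integer. It is zero precisely when the set is a near-transversal.

Costs will lie in a subgroup $\mathcal A$ of $\mathbb Q^d$, ordered lexicographically. Fact B remains valid for such costs, since any finite collection of comparisons is preserved by replacing the unit vectors with rapidly decreasing positive reals.

A *system* consists of these two partitions and a function $g$ with the following properties.

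- **(S1)** The function $g$ is a constant plus a sum of explicitly listed exchange functions on the blocks.
- **(S2)** Every two classes are joined by a *link*. This is a two-element block with one element in each class, whose feasible subsets are the empty set and the whole block.
- **(S3)** For each class $K$ we are given a *witness* $M_K$, a near-transversal missing $K$ with $g(M_K)=0$.
- **(S4)** There is a group homomorphism $\chi:\mathcal A\to\mathbb F_2^H$ such that every feasible $S$ satisfies
$$\chi(g(S))=S\oplus\bigoplus_{K\in D(S)}M_K.\tag{2}$$

By (S1), the symmetric difference of two feasible sets meets each block evenly. By (S3), every feasible set therefore has integer excess and an odd number of defects.

The system is *valid* if $g(S)\ge0$ for every one-defect set $S$. Property (S4), which is used only in the analysis, implies that the witnesses are the only one-defect sets of value zero.

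### 3.2 Moves

We need two ways of moving defects. Both apply to any exchange function $g$.

**Lemma 1** *Let $U,V$ be feasible and let $K\in D(U)\oplus D(V)$. Let $\mathcal S$ be a family of classes that excludes $K$ and contains all other members of $D(U)\oplus D(V)$. Then there are a class $K'\in\mathcal S$, an element $j\in K'$, and sets $U',V'$ between $U\cap V$ and $U\cup V$, such that:*

1. *$g(U')+g(V')\le g(U)+g(V)$;*
2. *$D(U')=D(U)\oplus\{K,K'\}$ and $D(V')=D(V)\oplus\{K,K'\}$;*
3. *within the classes of $\mathcal S$, the sets $U',V'$ differ from $U,V$, respectively, exactly at $j$.*

**Proof:** Fix all elements outside $U\oplus V$. For each class outside $\mathcal S$, merge its remaining elements. Among the merged elements, the images of $U$ and $V$ differ only at the one representing $K$. By Fact B, we can apply (1) to this element. Its partner lies in a class of $\mathcal S$. Take cheapest preimages of the two resulting sets. ∎

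The second move is a *pivot sequence*. Start with feasible sets $U_0,V_0$ and a class $K_0$ meeting $U_0\oplus V_0$. At step $k$, choose $i\in K_{k-1}\cap(U_0\oplus V_0)$ different from the partner found at the preceding step. Apply (1) to $U_{k-1},V_{k-1}$ and $i$. Call the resulting sets $U_k,V_k$, and let $K_k$ be the class of the partner.

The sum of the two values never increases, and $U_k\oplus V_k$ never changes. Moreover,

$$D(U_k)=D(U_0)\oplus\{K_0\}\oplus\{K_k\},$$

and likewise for $V_k$. The sequence can continue whenever $K_k\notin D(U_0)\oplus D(V_0)$, since $K_k$ then contains a positive even number of elements of the difference.

**Lemma 2** *If $K_l=K_k$, with $k<l$, is the first repetition of a class in a pivot sequence, then $U_k\oplus U_l=V_k\oplus V_l$ is a nonempty subset of $K_k\cup\dots\cup K_{l-1}$.*

**Proof:** Only elements of these classes are flipped in steps $k+1,\dots,l$. If $l=k+1$, exactly two distinct elements are flipped. Otherwise two distinct elements of $K_{k+1}$ are flipped, once each. ∎

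## 4 An iterative algorithm for the Pairing Problem

We first show how to test whether all witnesses are optimal. We then use this test to follow the optimal witnesses as a parameter varies.

### 4.1 Testing optimality

**Lemma 3** *The validity of a system can be decided in polynomial time.*

**Proof:** We use the following procedure.

1. If $p=1$, every feasible set has one defect. Minimize $g$ block by block, and accept exactly when the minimum is nonnegative.

2. A *candidate* is a feasible set $M_K\cup\{i,j\}$, where $i\in K$ and $j\notin M_K\cup\{i\}$. It has one defect and excess 1. Candidates exist by (S2). Choose a cheapest candidate $Y$ and put $\omega=g(Y)$. Reject if $\omega<0$.

3. Let $N$ be the defect of $Y$. Put
$$X=M_N,\qquad B=X\oplus Y,\qquad g^*=g-\omega\cdot\operatorname{exc}.$$
Let $\mathcal L$ be the family of classes meeting $B$, and let $L$ be their union. Note that $N\in\mathcal L$.

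4. For each block $C$ meeting $L$, replace $C\cap L$ by one element $\ell_C$. These elements form one new class $\bar L$. Define
$$\bar S=(S\setminus L)\cup\{\ell_C: |(S\oplus X)\cap C\cap L|\text{ is odd}\},$$
$$\bar g(T)=\min\{g^*(S):\bar S=T\}.$$

5. Check that $\bar M_K=\bar X$ for all $K\in\mathcal L$, that $\bar M_K$ is a near-transversal for all $K\notin\mathcal L$, and that all these images have $\bar g$-value zero. Reject if a check fails. Otherwise repeat the procedure on $\bar g$ with these witnesses.

Since $|X\cap L|=|\mathcal L|-1$, the class $\bar L$ is a defect of $\bar S$ exactly when $S$ has an odd number of defects in $\mathcal L$. Defects outside $\mathcal L$ are unchanged. Thus, for feasible $S$,

$$\bar S\text{ has one defect}\iff S\text{ has at most one defect outside }\mathcal L.\tag{3}$$

*The procedure always repeats on a system.* Property (S1) follows from Fact B, and the new lists are computed directly from the old ones. Property (S3) is checked in Step 5.

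For (S2), consider a link $\{a,b\}$ with $a\in L$ and $b\notin L$. The set $B\subseteq L$ meets this block evenly, so $a\notin B$. In every class of $\mathcal L\setminus\{N\}$, the sets $X$ and $Y$ have different single elements, so $X\cap L\subseteq B$. Hence $a\notin X$, and the block remains a link. Links disjoint from $L$ also remain links.

For (S4), let $\sigma$ be the linear part of the affine map $S\mapsto\bar S$ over $\mathbb F_2$. By (2), $\chi(\omega)=B$. Also $\sigma(B)=0$, because $B$ meets every block evenly. Therefore

$$\sigma\chi(g^*(S))=\sigma\Big(S\oplus\bigoplus_{K\in D(S)}M_K\Big)=\bar S\oplus\bigoplus_{K\in D(S)}\bar M_K.$$

The last equality holds because the number of summands is even. The terms with $K\in\mathcal L$ all equal $\bar X$, and one survives exactly when $\bar L$ is a defect of $\bar S$. Applying this to cheapest preimages proves (S4) with $\sigma\chi$.

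*Running time.* The nonempty set $B$ has at least two elements in some block, so the ground set shrinks in each round. The lists do not grow. In each round the coordinates of the values keep a common denominator, and their maximum absolute value grows by at most a polynomial factor. Thus the procedure takes polynomial time.

*Acceptance implies validity.* If the smaller system is valid, then by (3) and $\omega\ge0$, every feasible one-defect set satisfies

$$g(S)\ge g^*(S)\ge\bar g(\bar S)\ge0.$$

*Validity implies acceptance.* Assume that $g$ is valid and $p>1$. Then $\omega\ge0$. The following four claims show that the checks succeed and that the smaller system is valid.

**Claim 1.** *Every one-defect set has $g^*\ge0$. If a set has the single defect $K$ and $g^*$-value zero, then it is $M_K$ or $M_K\oplus B$.*

Let $\omega_0$ be the minimum of $g(S)/\operatorname{exc}(S)$ over feasible one-defect sets of positive excess, attained at $Z$. Then $\omega_0\le\omega$, and $g_0=g-\omega_0\operatorname{exc}$ is nonnegative on all one-defect sets.

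The set $Z$ has at least two elements in some class $K$. If $K$ is not its defect, it has at least three. In that case apply Lemma 1 to $g_0$, $Z$ and $M_K$, starting at the defect of $Z$, with $\mathcal S=\{K\}$. Both resulting sets have one defect, so both have value zero. In either case we obtain a set $Z'$ with $g_0(Z')=0$, $D(Z')=\{K\}$ and $Z'\cap K\ne\emptyset$.

Run a pivot sequence for $g_0$ from $U_0=M_K$, $V_0=Z'$ and $K_0=K$. It can always continue. All its sets have one defect, and hence have value zero. Whenever $U_k$ is a near-transversal, $g(U_k)=0$, so (2) gives $U_k=M_{K_k}$. By Lemma 2, the sets $U_k$ cannot all be near-transversals.

Consider the first step at which $U_k$ is not one. This step adds an element $i\in K_{k-1}$ to $M_{K_{k-1}}$. It must also add the partner, since removing the partner would give another near-transversal. So $U_k$ is a candidate with $g(U_k)=\omega_0$. Thus $\omega=\omega_0$ and $g^*=g_0$.

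Finally, suppose $D(S)=\{K\}$ and $g^*(S)=0$. Applying $\chi$ gives $S\oplus M_K=\operatorname{exc}(S)\,B$ over $\mathbb F_2$. This proves Claim 1.

**Claim 2.** *For each $K\in\mathcal L$, both $M_K$ and $M_K\oplus B$ have the single defect $K$ and $g^*$-value zero. Moreover, $\bar M_K=\bar X$.*

Run a pivot sequence for $g^*$ from $X,Y$ and the class $N$. By Claim 1, all its sets have value zero, and

$$\{U_k,V_k\}=\{M_{K_k},\,M_{K_k}\oplus B\}.$$

At the first repetition, the nonempty set of Lemma 2 must therefore be $B$. Hence every class of $\mathcal L$ is visited. For each visited class $K$, the set $M_K\oplus X$ lies in $B$ and meets every block evenly. So $\bar M_K=\bar X$. This proves Claim 2.

**Claim 3.** *Every set with at most one defect outside $\mathcal L$ has $g^*\ge0$.*

Call such sets *admissible*. Suppose there is a negative one, and choose such a set $W$ with the fewest defects. By Claim 1, it has at least three.

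If it has five or more, choose $K_0\in D(W)\cap\mathcal L$. Apply Lemma 1 to $W$ and $M_{K_0}$, starting at another defect $K$ of $W$, with $\mathcal S=D(W)\setminus\{K_0,K\}$. The defects of each resulting set form a proper subfamily of $D(W)$, and one of the two sets is negative. This is a contradiction. So a negative admissible set with three defects exists.

Obtain an exchange function $h$ from $g^*$ by merging each class outside $\mathcal L$ into a single element. This preserves defects. Now let $W$ minimize $h$ among admissible sets with three defects. Then $h(W)<0$. Write

$$D(W)=\{K_0,K,K'\},\qquad K_0,K\in\mathcal L.$$

The images of $M_{K_0}$ and $M_{K_0}\oplus B$ have $h$-value zero by Claims 1 and 2. They differ inside $K_0$, so one of them, say $V$, differs from $W$ inside $K_0$. Run a pivot sequence $(W_k,V_k)$ for $h$ from $W,V$ and $K_0$.

The sequence never enters $K$ or $K'$. If it did, both sets would have one defect, although their values have a negative sum. It can therefore always continue. Outside $\mathcal L$, the sets $W$ and $V$ can differ only in $K'$, so every $K_k$ belongs to $\mathcal L$.

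Thus $W_k$ is admissible with three defects, and $V_k$ has one defect. We have

$$h(W_k)\ge h(W),\qquad h(V_k)\ge0,\qquad h(W_k)+h(V_k)\le h(W).$$

It follows that $h(V_k)=0$. By Claim 1, $V_k$ is the image of $M_{K_k}$ or of $M_{K_k}\oplus B$. At the first repetition, the nonempty set of Lemma 2 is again $B$. But $B$ meets $K$, which was never visited. This contradiction proves Claim 3.

By (3), Claim 3 says that $\bar g$ is nonnegative on one-defect sets. In particular, the images of all witnesses have value zero.

**Claim 4.** *For $K\notin\mathcal L$, the set $\bar M_K$ is a near-transversal.*

Apply Lemma 1 to $g^*$, $X$ and $M_K$, starting at $K$, with $\mathcal S=\mathcal L$. Let $X'$ and $M'$ be the resulting sets. The set $M'$ has one defect, so $g^*(X')\le0$. By Claim 3, $g^*(X')=0$.

Inside $L$, the set $X'$ differs from $X$ in one element. Outside $L$, it is contained in $X\cup M_K$ and has only the defect $K$. Hence its image is a near-transversal missing $K$.

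The formula for $\sigma\chi$ above needed only the equalities of Claim 2. Applied to $X'$, it gives $\overline{X'}=\bar M_K$. This proves Claim 4, and the lemma follows by induction on $|H|$. ∎

### 4.2 From testing to optimizing

**Theorem 3** *The Pairing Problem is solvable in time polynomial in the size of its input, with values written in binary.*

**Proof:** Scale all values to integers. Choose a feasible set in each block, let $S_0$ be their union, and replace $f(S)$ by $f(S\oplus S_0)$. The empty set is now feasible in each block. Each pair now requires either exactly one of its elements, or both or neither.

A pair of the first kind becomes a class. For a pair $\{a,b\}$ of the second kind, add a block $\{a',b'\}$ whose feasible subsets are $\emptyset$ and $\{a',b'\}$, both of value zero. Make $\{a,a'\}$ and $\{b,b'\}$ classes. Solutions now correspond to sets with exactly one element in every class. All feasible sets have even size, so we may assume that the number of classes is even.

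Add one empty class $N_0$. Join every two classes by a new link, putting its two new elements into these classes. Each new link has value zero when empty and value $\beta$ when full. Here $\beta$ is an integer exceeding twice the sum of the largest absolute finite values of the old blocks.

A cheapest near-transversal missing $N_0$ uses no new link exactly when the original instance has a solution, and in that case it gives an optimal one. We will find a cheapest near-transversal missing each class.

*Perturbation.* Let $H=\{1,\dots,n\}$ be the ground set and $f$ the total cost. Let $t(S)$ count the elements of $S$ outside the new links. Write $1,\varepsilon_1,\dots,\varepsilon_n,\eta$ for the unit vectors of $\mathbb Q^{n+2}$, in decreasing lexicographic order. Put

$$F_\lambda(S)=f(S)+\sum_{e\in S}\varepsilon_e+\lambda\,t(S).$$

Let $R$ be an integer bound on the absolute finite values of $f$, obtained by summing over the blocks. Two distinct feasible sets can have equal $F_\lambda$-values only if $\lambda$ lies in

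$$\Lambda=\Big\{\frac1k\Big(z+\sum_e s_e\varepsilon_e\Big):\ k,z\in\mathbb Z,\ 1\le k\le n,\ |z|\le2R,\ s_e\in\{-1,0,1\}\Big\}.$$

Say that a family $(M_K)$ is *optimal at* $\lambda$ if each $M_K$ minimizes $F_\lambda$ among near-transversals missing $K$. For a fixed family, these parameters form an interval.

*The test.* Let $\lambda=\lambda_0+\eta$ with $\lambda_0\in\Lambda$. Given feasible near-transversals $(M_K)$, define

$$g(S)=F_\lambda(S)+\sum_K(|S\cap K|-1)\,F_\lambda(M_K)+\mu\operatorname{exc}(S).$$

Choose the integer $\mu$ large enough that every feasible set of positive excess has positive value. Polynomially many bits suffice. A near-transversal $S$ missing $K$ has $g(S)=F_\lambda(S)-F_\lambda(M_K)$. Hence $g$ is valid exactly when the family is optimal at $\lambda$.

Properties (S1)–(S3) hold. Because of $\eta$, the vectors $1,\varepsilon_1,\dots,\varepsilon_n,\lambda$ are linearly independent. On the group $\mathcal A$ that they generate, define

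$$\chi(1)=\chi(\lambda)=\emptyset,\qquad \chi(\varepsilon_e)=\{e\}.$$

Then $\chi(F_\lambda(S))=S$, which gives (S4). So Lemma 3 tests optimality at $\lambda_0+\eta$ in polynomial time.

*The initial family.* For $\lambda$ above every member of $\Lambda$, optimal near-transversals use only new links. Each is a minimum-weight perfect matching of the complete graph on the other classes. These matchings can be found by Edmonds' algorithm [6], with $2^{-e}$ in place of $\varepsilon_e$.

*The iteration.* Suppose the current family is optimal at $\lambda_1+\eta$, where $\lambda_1\in\Lambda$ and $\lambda_1\ge0$. Find the least $\lambda^*\in\Lambda\cap[0,\lambda_1]$ for which it is optimal at $\lambda^*+\eta$. For each denominator $k$, this is a binary search among at most $(4R+1)3^n$ lexicographically ordered vectors. Thus polynomially many tests suffice.

If $\lambda^*=0$, stop. The family is optimal for $F_\eta$, and therefore for $f$.

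Otherwise let $M'_K$ be the optimal near-transversal missing $K$ at $\lambda^*-\eta$. Since $\eta$ is the last coordinate, both $M_K$ and $M'_K$ are optimal at $\lambda^*$. If they are distinct, then $t(M'_K)>t(M_K)$ and

$$\lambda^*=\frac{f(M_K)-f(M'_K)+\sum_{e\in M_K}\varepsilon_e-\sum_{e\in M'_K}\varepsilon_e}{t(M'_K)-t(M_K)}.$$

Let $Z$ be the set of elements $e$ whose $\varepsilon_e$-coordinate in $\lambda^*$ is nonzero. The formula shows that $M'_K$ is either $M_K$ or $M_K\oplus Z$. We can therefore compute it: replace $M_K$ by $M_K\oplus Z$ exactly when the latter is a near-transversal missing $K$ and is cheaper at $\lambda^*-\eta$.

Let $\lambda'$ be the predecessor of $\lambda^*$ in $\Lambda$, found by the same kind of binary search. The order of the feasible sets is constant strictly between $\lambda'$ and $\lambda^*$. Hence the new family is optimal at $\lambda'+\eta$, and we repeat with $\lambda_1=\lambda'$.

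The old family was not optimal at $\lambda'+\eta$, so at least one witness has changed. Thus $\sum_K t(M_K)$ increases in every iteration. With $p$ classes this sum is at most $p^2$, so there are at most $p^2$ such iterations. ∎

This also completes the proofs of Theorems 1 and 2.

## 5 Conclusion

We classified total-cost task assignment on two processors for planar instances over every fixed finite set of cost tables. Beyond the globally easy cases, planarity helps in one further case: the tables are invariant under swapping the processors, and their derivatives satisfy the exchange inequality. Every other set is NP-hard. When ordinary communication costs are available, hardness holds under the degree bound of Tao, Narahari and Zhao.

For tables of arity four or more, the classification concerns drawings that respect the cyclic order of the arguments. To allow every order, one applies Theorem 1 after closing $\Gamma$ under permutations of arguments. We have not addressed more than two processors or the completion-cost objective.
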